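# When do unlabeled data improve confidence sets for classification with reject option?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set of level $\varepsilon$ labels a new example with probability exactly $\varepsilon$ and rejects it otherwise. Denis and Hebiri use unlabeled data to calibrate this probability. We study when such data can also make the labels more accurate, assuming only that the Bayes classifier lies in a VC class and that the noise is bounded. Apart from the easy case of finite star number, there is a dichotomy. If the class excludes point–line configurations of some order, then any positive rejection probability gives the rate $1/n$, without the logarithm that noise otherwise imposes. Unlabeled data then improve on every supervised procedure by a factor that diverges as $\varepsilon\to0$. This factor is $\varepsilon^{-\Theta(1)}$ without noise and $\exp\Theta(\sqrt{\log(1/\varepsilon)})$ with noise. For every other class these rates are unattainable, even if the distribution of the features is known. Halfspaces of $\mathbb R^d$ fall in the first case for $d=2,3$ and in the second for $d\ge4$.

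## 1 Introduction

A classifier with reject option may decline to label an example. Denis and Hebiri [DH15] proposed to fix the probability $\varepsilon$ of assigning a label, and to measure the error conditionally on a label being assigned. Their procedure is semi-supervised: $n$ labeled examples provide a score, and $N$ unlabeled examples provide its quantile. This leaves a basic question open. Is calibration all that unlabeled data can do, or can they reduce the error made in learning the labels? Two lines of work bear on it.

i) The first concerns the reject option [Ch70, HW06]. For smooth regression functions, nearly matching bounds under a rejection constraint are given in [SGJ19]. For the related constraint on the size of a multiclass confidence set, unlabeled data are provably useful, by improving the calibration [CDH21]. For VC classes, rejecting wherever plausible classifiers disagree works under conditions on the disagreement coefficient or the star number [EW10, GE19, HY15]. In the worst case these conditions already fail for intervals. With a fixed rejection cost, [BZ21] gives the rate $\log n/n$. Jiang [Ji26] determines the noiseless fixed-cost minimax risk of every class, and finds only a constant gain from rejection for intervals and halfspaces.

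ii) The second concerns unlabeled data without rejection. They do not improve the order of the noiseless distribution-free minimax risk of a VC class [BLP08, TL16]. The separations in [GPS19, G+19] compare procedures one marginal at a time, or restrict the family of distributions.

We show that a prescribed level and unlabeled data together can give an unbounded distribution-free gain. The answer depends on one combinatorial property. We call a class *tame* if its disagreement sets exclude point–line configurations of some order. For VC classes of infinite star number and large $n$, Theorem 1 gives the following minimax risks.

| | without noise | with bounded noise |
|---|---|---|
| tame, $N=0$, any $\varepsilon<1$ | $\Theta(1/n)$ | $\Theta(1/n)$ |
| tame, $N$ large, $\varepsilon$ small | $\varepsilon^{\Theta(1)}/n$ | $e^{-\Theta(\sqrt{\log(1/\varepsilon)})}/n$ |
| not tame, any $N$ and $\varepsilon$ | at least $1/(200n)$ infinitely often | not $O(1/n)$ |

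In the first row, the risk is at least $1/(4n+4)$ however small $\varepsilon$ is. Our procedures have level exactly $\varepsilon$ for every distribution, with no continuity assumption.

Section 2 introduces tame classes and treats intervals. Section 3 defines the procedure and states the main theorem. Section 4 applies it to geometric classes, and Section 5 concludes. The proofs are in the Appendix.

*Notation.* Let $\mathcal H$ be a class of classifiers $\mathcal X\to\{0,1\}$ of VC dimension $V<\infty$, with the usual measurability conventions. For $q\in[0,1/2)$, let $\mathcal P(\mathcal H,q)$ be the set of laws of $(X,Y)$ such that, for some $s^*\in\mathcal H$,
$$\mathbb P(Y\ne s^*(X)\mid X)\le q\quad\text{almost surely.}$$
Then $s^*$ is the Bayes classifier. The law of $X$ is arbitrary.

A procedure $\widehat\Gamma$ may be randomized. It receives $n$ labeled examples, $N$ unlabeled examples and a new feature $X_\bullet$, all independent, and outputs $\{0\}$, $\{1\}$ or $\{0,1\}$. It has *level* $\varepsilon$ if $\mathbf P(|\widehat\Gamma(X_\bullet)|=1)=\varepsilon$ throughout the model, where $\mathbf P$ covers all the randomness. We set
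$$\mathbf D(\widehat\Gamma)=\mathbf P\big(s^*(X_\bullet)\notin\widehat\Gamma(X_\bullet)\ \big|\ |\widehat\Gamma(X_\bullet)|=1\big),\qquad M(n,N,\varepsilon)=\inf_{\widehat\Gamma\text{ of level }\varepsilon}\ \sup_{\mathcal P(\mathcal H,q)}\mathbf D(\widehat\Gamma).$$
The value $N=\infty$ means that the law of $X$ is known.

If the noise is constant and equal to $q$, the conditional risk of [DH15] is $q+(1-2q)\mathbf D$, so $(1-2q)\mathbf D$ is exactly the excess risk. All our lower bounds use constant noise. In general, the excess error over $s^*$ on the classified examples lies between $(1-2q)\mathbf D$ and $\mathbf D$.

## 2 Tame classes

### 2.1 Definition and properties

A *structure* $(U,\mathcal L)$ is a finite set $U$ of points with a finite indexed family $\mathcal L$ of subsets, called lines. A family of sets *contains* the structure if every line is the trace on $U$ of one of its members. For $g\in\mathcal H$, write $\mathcal H_g=\{\{h\ne g\}:h\in\mathcal H\}$.

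**Definition 1.** A *configuration of order* $t\ge2$ is a structure with $U\ne\emptyset$ such that:

1. every point lies on exactly $t$ lines;
2. two lines share at most one point;
3. $|\mathcal L|\le|U|$, and every line has at most $10t$ points.

The class $\mathcal H$ is *tame* if, for some $t\ge2$, no $\mathcal H_g$ contains a configuration of order $t$.

For example, the grid $\{0,\dots,t-1\}^t$ with its axis-parallel lines is a configuration of order $t$. A family containing no such configuration therefore has VC dimension less than $t^t$.

In a configuration, the lines through a point meet nowhere else, so a few other labels cannot rule them all out. The next result is a quantitative converse. It gives most points $x$ a small set $G_x$ of *guards*, in such a way that a small set containing $x$ usually contains many guards of $x$.

**Proposition 1.** *For every $t\ge2$ there are positive integers $k,\omega$ and a number $\delta_0>0$ with the following property. Let $|T|\le m$, and let $\mathcal F$ be a family of subsets of $T$ containing no configuration of order $t$. Let $0<\delta\le\delta_0$ and $K\le m$, and let $J$ be an integer with $1\le J\le\delta^\omega K$. Then there is a random choice of $T'\subset T$ and of sets $G_x\subset T\setminus\{x\}$, $x\in T'$, such that:*

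1. *always, $|T\setminus T'|\le2\delta m$, $|G_x|\le2kJ$, and each point belongs to at most $kK/\delta^2$ of the sets $G_x$;*
2. *for every $A\in\mathcal F$ with $|A|\le K$,*
$$\mathbf E\,\big|\{x\in A\cap T':|G_x\cap A|<J\}\big|\le4\delta K.$$

It is essential that $k$ does not depend on $\delta$. This is why the noiseless gain is polynomial in $1/\varepsilon$ as soon as it exists.

### 2.2 $\varepsilon$-confidence sets for unions of intervals

Here one guard suffices, namely the preceding point, and the bounds hold for all sample sizes.

**Proposition 2.** *Let $\mathcal H$ consist of the indicators of unions of at most $j$ intervals of $\mathbb R$, and let $q=0$. For all $n\ge1$, $N\geq0$ and $\varepsilon\in(0,1]$,*
$$\frac1{16}\max\Big\{\frac\varepsilon n,\frac1{n+N+1}\Big\}\le M(n,N,\varepsilon)\le2j\max\Big\{\frac\varepsilon n,\frac1{n+N+1}\Big\}.$$

Thus an unlabeled example is as useful as a labeled one, up to constants, until $n+N$ reaches $n/\varepsilon$.

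### 2.3 Relation with the star number

The star number $\mathfrak s$ of [HY15] is the supremum of the sizes of finite sets $U$ on which some $\mathcal H_g$ has every singleton as a trace. When $\mathfrak s<\infty$, disagreement-based rejection makes the risk exponentially small (Remark 1). When $\mathfrak s=\infty$ and $q>0$, the risk without rejection is of order $\log n/n$ [MN06, RR11, ZH18]. An infinite star number also limits what rejection can achieve.

**Proposition 3.** *If $\mathfrak s=\infty$, then for all $n\ge1$, $N\geq0$ and $\varepsilon\in(0,1]$,*
$$M(n,N,\varepsilon)\ge\frac1{4(n+N+1)},\qquad M(n,\infty,\varepsilon)\ge\begin{cases}\varepsilon/(16n)&\text{if }q=0,\\[2pt] (q/e)^{\sqrt{\log(4/\varepsilon)}}/(4n)&\text{if }q>0.\end{cases}$$

## 3 Guarded $\varepsilon$-confidence sets

### 3.1 Definition of the guarded $\varepsilon$-confidence sets

Let $\mathcal H$ be tame, with $k,\omega$ as in Proposition 1. The procedure has a parameter $L_0$, a large power of two. We describe it for large $n$.

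**Initial classifier.** Let $g\in\mathcal H$ minimize the empirical error on the first $\lfloor n/2\rfloor$ labeled examples. Any label we assign will be that of $g$. The remaining steps only decide whether to reject.

**The pool.** We put $m=\lambda n$ features at positions $1,\dots,m$. They are the other labeled features, $X_\bullet$, and as many unlabeled features as needed. The *basic* version has $m=\lceil n/2\rceil+1$ and uses no unlabeled data. The *semi-supervised* version has $\lambda=L_0^{2\omega}$.

The procedure runs a fixed list of rounds. In each round, every unopened position is *opened* independently with a prescribed probability $\rho$, which means that its label is read. These coins do not depend on the data, so we toss them in advance.

If more than $n/4$ positions are to be opened, we abort: we output $\{g(X_\bullet)\}$ with probability $\varepsilon$ and reject otherwise. If not, we place labeled examples at the positions to be opened, place $X_\bullet$ uniformly among the others, and fill the rest in a fixed order. A round uses neither the future coins nor the knowledge of which position holds $X_\bullet$.

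**Alarms.** We maintain a set $T$ of active positions, initially the whole pool. A round has parameters $(K,\delta,J,\rho,z)$. Let $\mathcal F$ be the family of traces of $\mathcal H_g$ on $T$. Repeated features create no configuration, since two copies lie on the same lines. We draw $(T',(G_x))$ from Proposition 1 and then open positions.

For $x\in T'$, let $O_x$ be the set of guards of $x$ just opened. We say that $x$ *raises an alarm* if, for some $F\in\mathcal F$, we have $|F\cap O_x|\ge z$ and at least half of the labels on $F\cap O_x$ disagree with $g$.

**Cleaning rounds.** Let $L$ decrease through the powers of two, from the smallest one that is at least $\log^2n$ down to $L_0$. For each $L$, run $12\omega$ rounds with
$$K=\lambda L,\quad \delta=L^{-1/(4\omega)},\quad J=\lfloor\lambda L^{3/4}\rfloor,\quad \rho=\frac1{\lambda\sqrt L},\quad z=\frac{L^{1/4}}4 .$$
After each round, the active positions are those of $T'$ that are unopened and raise no alarm. In the basic version, let $W$ be the final active set.

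**Selection round.** The semi-supervised version runs one more round, with
$$K=\lambda L_0,\quad\delta=L_0^{-2},\quad\rho=\frac1{10\lambda},\quad z=J=\begin{cases}1&\text{if }q=0,\\ \lceil3\beta^{-1}\log L_0\rceil&\text{if }q>0,\end{cases}$$
where $\beta=2(1/2-q)^2$. A position $x\in T'$ is *selected* if it is unopened, all its guards are opened, and an independent coin of success probability $\rho^{2kJ-|G_x|}$ succeeds. Let $W$ be the set of selected positions that raise no alarm.

**Definition 2.** Let $m_0$ be the number of unopened positions. If $|W|<\varepsilon m_0$, replace $W$ by the set of all unopened positions. If $X_\bullet$ lies in $W$, the *guarded $\varepsilon$-confidence set* outputs $\{g(X_\bullet)\}$ with probability $\varepsilon m_0/|W|$. In all other cases it outputs $\{0,1\}$.

Given the openings and everything the rounds use, the position of $X_\bullet$ is uniform among the unopened ones. The level is therefore exactly $\varepsilon$ for every distribution, inside or outside the model. This use of exchangeability comes from conformal prediction [VGS05].

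### 3.2 Theoretical performance

For $\nu\in[0,\infty]$, let $\underline M(\nu,\varepsilon)$ and $\overline M(\nu,\varepsilon)$ be the lower and upper limits of $nM(n,\lfloor\nu n\rfloor,\varepsilon)$ as $n\to\infty$. Put
$$\psi(\varepsilon)=\varepsilon\quad\text{if }q=0,\qquad\psi(\varepsilon)=e^{-\sqrt{\log(1/\varepsilon)}}\quad\text{if }q>0.$$

**Theorem 1.** *Let $\mathcal H$ have finite VC dimension $V$ and infinite star number, and let $q\in[0,1/2)$.*

1. *Suppose that $\mathcal H$ is tame. Then $\overline M(0,\varepsilon)<\infty$ for every $\varepsilon\in(0,1)$. Moreover, there are $c,C,\kappa,\kappa'>0$, depending only on $q$ and an excluded order $t$, such that for all $\varepsilon\in(0,1/2]$ and $\nu\in[0,\infty]$,*
$$c\Big(\psi(\varepsilon)^{\kappa'}+\frac1{1+\nu}\Big)\le\underline M(\nu,\varepsilon)\le\overline M(\nu,\varepsilon)\le C\Big(\psi(\varepsilon)+\frac1{1+\nu}\Big)^{\kappa}.\tag{1}$$
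*Guarded $\varepsilon$-confidence sets attain the upper bounds.*

2. *Suppose that $\mathcal H$ is not tame. Then for all $\varepsilon\in(0,1]$ and $\nu\in[0,\infty]$,*
$$\frac1{160}\le\overline M(\nu,\varepsilon)\le V\quad\text{if }q=0,\qquad\overline M(\nu,\varepsilon)=\infty\quad\text{if }q>0.$$

The theorem gives two statistical characterizations of tameness. First, with or without noise, $\overline M(\infty,\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\mathcal H$ is tame. By (1), this gain needs both a small level and a large unlabeled sample. Second, under noise, the rate $O(1/n)$ is attainable at one level $\varepsilon<1$ if and only if it is attainable at all of them, and this again happens exactly for tame classes.

Without noise there is also a gap. Either $\overline M(\infty,\varepsilon)$ stays above an absolute constant, or it decays polynomially in $\varepsilon$. No class gives, for instance, a logarithmic gain.

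**Remark 1.** If $1\le\mathfrak s<\infty$ and $\varepsilon<1$, then $M(n,0,\varepsilon)$ is exponentially small, essentially by [EW10, HY15]. Use the basic pool, open nothing, and let $W$ be the complement of the union of all traces of $\mathcal H_g$ with at most $(1-\varepsilon)m/\mathfrak s$ points. In a minimal subfamily with the same union, each member has a private point, so there are at most $\mathfrak s$ members. Hence $|W|\ge\varepsilon m$. By (2) below and Chernoff's inequality, the trace of $\{g\ne s^*\}$ is one of the rejected sets, except with exponentially small probability.

## 4 Geometric classes

The following classes have finite VC dimension and infinite star number, so Theorem 1 applies.

**Proposition 4.**

1. *Affine halfspaces of $\mathbb R^2$ and $\mathbb R^3$, and discs in the plane, are tame.*
2. *Affine halfspaces of $\mathbb R^d$ for $d\ge4$, and axis-parallel rectangles in the plane, are not tame.*
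3. *For affine halfspaces of $\mathbb R^d$ with $d\ge5$, for $q>0$ and any fixed $\varepsilon\in(0,1]$, we have $M(n,N,\varepsilon)\asymp\log n/n$ uniformly in $N$.*

Under noise, rejecting one percent of the examples thus improves the rate for halfspaces of $\mathbb R^3$ from $\log n/n$ to $1/n$. In $\mathbb R^5$, rejecting ninety-nine percent leaves the rate unchanged, even with unlimited unlabeled data.

## 5 Conclusion

At a prescribed level, unlabeled data can reveal which predictions the available labels are able to check. Point–line configurations are the only obstruction to the rates in (1).

Our general upper bounds are asymptotic in $n$. Their constants are large, and we make no claim of computational efficiency. The best exponent in (1) remains open in general, although Proposition 2 determines it for noiseless intervals. With non-constant noise, our guarantee concerns the labels assigned. Also finding the least noisy region, as in [DH15], requires assumptions on the regression function.

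## 6 Appendix

### 6.1 Proof of Proposition 1

We use two published results.

* **The $(p,r)$-theorem** [Ma04]. For $p\ge r\ge2^{V+1}$ there is $k\ge p$ with the following property. If a finite family of nonempty sets has VC dimension at most $V$, and no set of at most $k$ points meets all its members, then it has $p$ members no $r$ of which have a common point.
* **The net theorem** [HW87]. For a class of events of VC dimension at most $V'$ and $\alpha\le1/2$, a sample of size $C_{V'}\alpha^{-1}\log(1/\alpha)$ meets, with probability at least $3/4$, every event of probability at least $\alpha$.

#### 6.1.1 Intermediate results

These lemmas extract a configuration by deleting points and lines. They are related to the work of Kühn and Osthus and of McCarty on induced subgraphs without four-cycles [KO04, Mc21]. Equalizing degrees by random sampling is also a familiar device; see for instance [JS23].

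**Lemma 1.** *Let $\Delta\ge2$. Suppose that each point of $(U,\mathcal L)$ lies on at most $\Delta$ lines, $i$ of which are designated for it. Then some substructure has at least $|U|/(4\Delta^i)$ points, each lying on its designated lines and on no others.*

*Proof.* Keep each line independently with probability $1/\Delta$. Keep a point if its kept lines are exactly its designated ones. This has probability at least $\Delta^{-i}(1-1/\Delta)^\Delta\ge\Delta^{-i}/4$. ∎

**Lemma 2.** *Consider a nonempty structure in which each point lies on exactly $t\geq 2$ lines, each line has between $\gamma S$ and $S$ points, and two lines share at most $\theta$ points, where $\theta\ge1$. If $16t^3\theta\le\gamma^{2t}S$, then it contains a configuration of order $t$.*

*Proof.* Keep each line $\ell$ independently with probability $p_\ell=|\ell|/S$. Give each point $x$ an independent coin of success probability
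$$\frac{4t}{S\prod_{\ell\ni x}p_\ell}\le\zeta:=\frac{4t}{\gamma^tS}\le1 .$$
Keep $x$ if its coin succeeds and all its lines are kept. Each point is kept with probability $4t/S$, and the expected number of kept lines is $t|U|/S$.

Condition on $x$ being kept. At most $t^2\theta$ other points share two lines with $x$. The probability that one of them is kept is at most $t^2\theta\zeta\le1/4$.

For $\ell\ni x$, let $Z_\ell$ count the kept points that share only $\ell$ with $x$. Each such point is kept with conditional probability $4t/|\ell|$, so $\mathbf EZ_\ell\le4t$. Two of them are kept independently unless they share a second line, and at most $St\theta$ ordered pairs do. Hence
$$\operatorname{Var}Z_\ell\le4t+St\theta\zeta^2\le5t,\qquad\mathbf P(Z_\ell\ge9t)\le\frac1{5t}.$$

Call a kept point *good* if it shares two lines with no other kept point and $Z_\ell<9t$ for each of its lines. A kept point is good with probability at least $1-1/4-1/5>1/2$. The expected number of good points therefore exceeds that of kept lines. Take an outcome with more good points than kept lines. These points and lines form a configuration of order $t$. ∎

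**Lemma 3.** *For integers $t\ge2$, $r\ge1$ and for $a\in(0,1]$, there are an integer $p=p(t,r,a)\ge\max(r,2)$ and a number $R_0$ with the following property. Let $R\ge R_0$ and $f\ge1$. Suppose that in a nonempty structure:*

* *each point lies on exactly $p$ lines;*
* *each line has at most $Rf$ points;*
* *any $r$ lines have at most $f$ common points;*
* *$|U|\ge R^af|\mathcal L|$.*

*Then the structure contains a configuration of order $t$.*

*Proof.* We use induction on $r$, for all $a$ at once. For $r=1$ take $p=2$. The hypotheses give $|U|\le f|\mathcal L|$, so they cannot hold when $R>1$.

For $r\ge2$, set
$$b=\frac a{20t},\qquad j=\lceil1/b\rceil,\qquad p'=p(t,r-1,b/2),\qquad p=jtp'.$$
Below, $c$ denotes positive constants depending only on $t,r,a$, and $R$ is large.

The lines with at most $R^{a/2}f$ points cover at most $R^{-a/2}|U|\le|U|/2$ points. Sort the other lines into $j$ classes, according to the interval $(R^{-b}S,S]$ that contains their size, where $S=R^{1-ib}f$ and $0\le i<j$. Every nonempty class has $S\ge R^{a/2}f$. At least half of the points lie on $tp'$ lines of a single class.

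Call two lines *close* if they share more than $R^bf$ points. By greedy selection, any $tp'$ lines include either $t$ lines no two of which are close, or one line close to $p'$ others. One of these alternatives holds for at least $|U|/4$ points.

*First alternative.* At least $|U|/(4j)$ points use the same class, with parameter $S$. Since $\sum_\ell|\ell|=p|U|$, this class has at most $p|U|R^b/S$ lines. Apply Lemma 1 to these points and lines, designating for each point its $t$ lines. We obtain at least $c|U|$ points, each on exactly $t$ lines. Two lines through a remaining point are not close, so any two lines now share at most $R^bf$ points.

Repeatedly delete a line with fewer than $R^{-2b}S$ points, together with its points. This removes at most $p|U|R^{-b}<c|U|$ points, so a nonempty structure remains. Lemma 2 applies with $\gamma=R^{-2b}$ and $\theta=R^bf$, because
$$\gamma^{2t}S/\theta\ge R^{a/2-4tb-b}\ge R^{a/4}.$$

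*Second alternative.* At least $|U|/4$ points $x$ lie on a line $\ell(x)$ and on $p'$ other lines close to it. Since $\sum_\ell|\ell|=p|U|$, some nonempty line $\ell$ equals $\ell(x)$ for at least $|\ell|/(4p)$ points. At most $p|\ell|/(R^bf)$ other lines are close to $\ell$.

Apply Lemma 1 to these points and these other lines. We obtain at least $c|\ell|$ points, each on exactly $p'$ lines. All of them belong to $\ell$, so any $r-1$ remaining lines have at most $f$ common points. The ratio of points to lines is at least $cR^bf\ge R^{b/2}f$. The induction hypothesis applies. ∎

#### 6.1.2 Proposition 1

The VC dimension of $\mathcal F$ is less than $t^t$. Put $r=2^{t^t}$ and $p=p(t,r,1/2)$. Take $k$ from the $(p,r)$-theorem, and let $\omega=12p+12$. Throughout, $\delta$ is small in terms of $t$.

We may assume $\emptyset\in\mathcal F$. By the minimax theorem for finite games, it suffices to fix a law $\pi$ on $\{A\in\mathcal F:|A|\le K\}$ and find a deterministic choice that satisfies point 1, and point 2 on average over $A\sim\pi$.

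**Construction.** Put $\tau=K/m$ and $T_0=\{x\in T:\pi(x\in A)\le\tau/\delta\}$. Since $\sum_x\pi(x\in A)\le K$, we have $|T\setminus T_0|\le\delta m$.

A *team* for $x\in T_0$ is a set $G\subset T_0\setminus\{x\}$ such that
$$|G|\le k,\qquad\pi(x\in A,\ A\cap G=\emptyset)\le\delta\tau .$$
Let $T'$ be the set of points of $T_0$ with $2J$ pairwise disjoint teams. An empty team may be repeated.

For $x\in T'$, fix such teams. Remove from them every $y$ with $\pi(\{x,y\}\subset A)<\delta\tau/k$, and let $G_x$ be the union of what remains. Each reduced team $G$ satisfies $\pi(x\in A,\ A\cap G=\emptyset)\le2\delta\tau$. If $|G_x\cap A|<J$, then $A$ misses more than $J$ reduced teams. Markov's inequality gives
$$\pi(x\in A,\ |G_x\cap A|<J)\le4\delta\tau .$$
Summing over $x$ gives point 2 on average.

For $y\in T_0$ we have $\sum_x\pi(\{x,y\}\subset A)\le K\tau/\delta$. So $y$ belongs to at most $kK/\delta^2$ sets $G_x$. It remains to show that $B=T_0\setminus T'$ has at most $\delta m$ points.

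**The size of $B$.** For $x\in B$, take a maximal family of disjoint teams, and let $F_x$ be their union together with $x$. Then $|F_x|\le f:=2kJ$. No subset of $T_0\setminus F_x$, including the empty set, is a team. Hence $\pi(x\in A)>\delta\tau$, and
$$\pi(A\cap G=\emptyset\mid x\in A)>\delta^2\qquad\text{for all }G\subset T_0\setminus F_x\text{ with }|G|\le k .$$

Draw $A_1,\dots,A_Q$ independently from $\pi$, where $Q=\lceil\delta^{-4}/\tau\rceil\le2\delta^{-4}m/K$, and restrict them to $T_0$. For $x\in B$, the number of sets containing $x$ is binomial, with mean between $\delta^{-3}$ and $2\delta^{-5}$. With probability at least $3/4$, it lies between $\delta^{-3}/2$ and $\Delta:=\delta^{-6}$.

The dual VC dimension of $\mathcal F$ is less than $r$. By Sauer's lemma, the events $\{A:A\cap G=\emptyset\}$ with $|G|\le k$ have VC dimension bounded in terms of $t$. Apply the net theorem to $\pi(\cdot\mid x\in A)$. With probability at least $1/2$, the point $x$ lies in at most $\Delta$ of the $A_i$, and no set of at most $k$ points of $T_0\setminus F_x$ meets all of those. Fix a draw for which this holds for at least half of $B$.

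Discard the points that lie in some $A_i$ of size at most $f$. There are at most $fQ$ of them. For each remaining $x$ in that half, the sets $A_i\setminus F_x$ with $x\in A_i$ are nonempty. The $(p,r)$-theorem gives $p$ sets $A_i$ through $x$ such that the intersection of any $r$ of them lies in $F_x$. Designate these sets for $x$.

Lemma 1 gives a structure with at most $Q$ lines and at least $(|B|/2-fQ)/(4\Delta^p)$ points. Each point lies on exactly $p$ lines, each line has at most $K$ points, and any $r$ lines have at most $f$ common points. Apply Lemma 3 with $R=K/f\ge\delta^{-\omega}/(2k)$. Since there is no configuration of order $t$, the structure has at most $\sqrt{Kf}\,Q$ points. Therefore
$$|B|\le10\Delta^p\sqrt{Kf}\,Q\le20\,\delta^{-6p-4}\sqrt{f/K}\;m\le20\sqrt{2k}\,\delta^2m\le\delta m .\qquad∎$$

### 6.2 Proof of Proposition 2

The lower bound follows from Proposition 3. For the upper bound, use $N'=\min(N,\lfloor n/\varepsilon\rfloor-n)$ unlabeled examples. Sort the $m=n+N'+1$ features, breaking ties at random, and close the order into a cycle.

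Given the sorted values, the position of $X_\bullet$ is uniform. Independently of this position, its predecessor is labeled with probability $n/(m-1)\ge\varepsilon$. In that case, output the predecessor's label with probability $\varepsilon(m-1)/n$. Otherwise reject. The level is $\varepsilon$. The label changes at most $2j$ times around the cycle, so $\mathbf D\le2j/m$. Finally, $m\ge\min(n+N+1,n/\varepsilon)$. ∎

### 6.3 Proof of Proposition 3

Consider a procedure of level $\varepsilon$ with worst-case risk $D$. We may assume $D\le1/4$. All the distributions below have constant noise $q$. Let $\mathbb P_0$ have Bayes classifier $g$ and the uniform marginal $\mu$ on $u$ points. The event $E=\{\widehat\Gamma(X_\bullet)=\{g(X_\bullet)\}\}$ satisfies $\mathbf P_0(E)\ge3\varepsilon/4$.

**First bound.** Choose the points $x_1,\dots,x_u$ and $g,h_1,\dots,h_u\in\mathcal H$ so that, among these points, $h_i$ differs from $g$ only at $x_i$. Let $\mathbb P_i$ have Bayes classifier $h_i$ and marginal $w\delta_{x_i}+(1-w)\mu$, where $w=1/(n+N+1)$.

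With probability $w(1-w)^{n+N}\ge w/e$, the new feature comes from the first component and all the training features come from the second. The training data can then be coupled with those under $\mathbb P_0$, except with probability at most $n/u$. Thus
$$\varepsilon D\ge\frac we\Big(\mathbf P_0(E\mid X_\bullet=x_i)-\frac nu\Big).$$
Averaging over $i$ and letting $u\to\infty$ gives $D\ge3w/(4e)\ge w/4$.

**A bound for a known marginal.** Take any $A_1,\dots,A_v\in\mathcal H_g$. Now let $\mathbb P_i$ have marginal $\mu$, and a Bayes classifier that differs from $g$ exactly on $A_i$. Let $\Lambda_i$ be the density, with respect to $\mathbb P_0^{\otimes n}$, of the absolutely continuous part of $\mathbb P_i^{\otimes n}$. Put $Z=\sum_{i:X_\bullet\in A_i}\Lambda_i$. Then
$$\varepsilon D\ge\frac1v\sum_i\mathbf P_i(E,\ X_\bullet\in A_i)\ge\frac1v\,\mathbf E_0[Z\mathbf 1_E].$$
Consequently, for any $z>0$,
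$$\mathbf P_0(Z<z)\le\frac\varepsilon4\quad\Longrightarrow\quad M(n,\infty,\varepsilon)\ge\min\Big\{\frac14,\frac z{2v}\Big\}.\tag{$*$}$$

**Second bound.** Apply $(*)$ to the singletons above, with $v=u=\lceil n/w\rceil\le2n/w$, for a new value $w\le1$. Let $I$ be the number of labeled examples located at $X_\bullet$. Then $\mathbf P_0(I\ge i)\le w^i$ for integers $i\ge1$, and $Z\ge q^I$, with the convention $0^0=1$.

If $q=0$, take $w=\varepsilon/4$ and $z=1$. If $q>0$, put $y=\sqrt{\log(4/\varepsilon)}$ and take $w=e^{-y}$ and $z=q^y$. In both cases $\mathbf P_0(Z<z)\le\varepsilon/4$, so $M(n,\infty,\varepsilon)\ge zw/(4n)$. ∎

### 6.4 Proof of Theorem 1

#### 6.4.1 Tame classes

The lower bound in (1) follows from Proposition 3. For the upper bounds, we take $L_0$ larger than a constant depending only on $t$ and $q$. We fix $L_0$ and $\varepsilon$ and let $n\to\infty$. All the estimates are uniform over the model.

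**Step 1: reduction to the pool.** By the standard bound for empirical risk minimization under bounded noise ([MN06]; see also [ZH18, Section 2]), with probability at least $1-\xi$,
$$\mathbb P_X(g\ne s^*)\le C_q\,\frac{V\log n+\log(1/\xi)}n .\tag{2}$$
Let $A_0$ be the set of positions where $g\ne s^*$. By (2) and Chernoff's inequality, the event $\Omega=\{|A_0|\le\lambda\log^2n\}$ has probability $1-O(n^{-2})$.

The number of openings is binomial, with mean at most $12\omega n\sum_LL^{-1/2}+n/10\le n/5$. The probability of aborting is therefore exponentially small. Up to this probability, we may analyze the rounds on $m$ independent labeled pairs, tossing the coins round by round.

Given the pool and the set $W$ finally used in Definition 2, a label different from $s^*(X_\bullet)$ is output with probability $\varepsilon|W\cap A_0|/|W|$. That set always has at least $\varepsilon m_0\ge\varepsilon m/2$ elements. From now on, $W$ denotes the set before the possible replacement. If a number $w\ge\varepsilon m$ satisfies $\mathbf P(\Omega,\ |W|<w)=O(n^{-1/2})$, it follows that
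$$\mathbf D\le\frac{\mathbf E\big[|W\cap A_0|\mathbf 1_\Omega\big]}w+o(1/n).\tag{3}$$

We now condition on $g$ and on the features, and assume that $\Omega$ holds. Write $A=A_0\cap T$ for the active errors. In each round $A\in\mathcal F$, and $A$ can only shrink.

**Step 2: alarms.** The labels of the active positions have not been read. Given the past, they are independent, and each agrees with $s^*$ with probability at least $1-q$. Condition also on the guards and on the openings of the current round. Hoeffding's inequality gives
$$\begin{aligned}|A\cap O_x|\ge z&\ \Longrightarrow\ \mathbf P(\text{no alarm at }x)\le e^{-\beta z},\\ A\cap G_x=\emptyset&\ \Longrightarrow\ \mathbf P(\text{alarm at }x)\le(1+|O_x|)^Ve^{-\beta z}.\end{aligned}\tag{4}$$
For the first bound, take $F=A$ in the definition of an alarm. For the second, use Sauer's lemma and a union bound over the traces on $O_x$. If $q=0$, both probabilities are zero.

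Consider a cleaning round, where $z=L^{1/4}/4$. If $|G_x\cap A|\ge J$, then $|A\cap O_x|$ is binomial with mean at least $2z$, so it is less than $z$ with probability at most $e^{-z/4}$. Also, $|O_x|$ is binomial with mean at most $8kz$, so $\mathbf E(1+|O_x|)^V\le C_V(1+8kz)^V$. Since $\delta$ is only polynomially small in $L$, for large $L_0$ we obtain, given the past and the guards,
$$|G_x\cap A|\ge J\ \Rightarrow\ \mathbf P(\text{no alarm})\le\delta,\qquad G_x\cap A=\emptyset\ \Rightarrow\ \mathbf P(\text{alarm})\le\delta.\tag{5}$$

**Step 3: cleaning removes the errors.** Suppose that $|A|\le K=\lambda L$ before a round at scale $L$. By Proposition 1 and (5), the expected size of $A$ after the round is at most $5\delta K$. This size exceeds $K/2$ with probability at most $10\delta$. It still exceeds $K/2$ after all $12\omega$ rounds with probability at most
$$(10\delta)^{12\omega}=10^{12\omega}L^{-3}\le L^{-2}.$$
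In that case we say that scale $L$ fails.

The condition $|A|\le\lambda L$ holds at the first scale by $\Omega$, and it is passed down until a scale fails. If no scale fails, the final size is at most $\lambda L_0$. If the first failure occurs at $L$, the final size is at most $\lambda L$. After cleaning, therefore,
$$\mathbf E\big[|A|\mathbf 1_{\{|A|>\lambda L_0\}}\big]\le\sum_L\lambda L\cdot L^{-2}\le\frac{2\lambda}{L_0}.\tag{6}$$

**Step 4: cleaning keeps most positions.** In a cleaning round, $K$, $J$, $1/\delta$ and $|A|$ are bounded by powers of $\log n$. So is the number of $x$ with $G_x\cap A\ne\emptyset$, which is at most $|A|kK/\delta^2$. Since $\rho\le\delta$, (5) shows that the expected number of positions of $T'$ that are opened or raise an alarm is at most $2\delta m+(\log n)^{O(1)}$.

Given the past and the guards, the fate of $x$ depends only on the coins and labels in $G_x\cup\{x\}$. It is therefore independent of the fates of all but $(2kJ+1)(kK/\delta^2+1)$ positions. The variance of the count is thus at most $m(\log n)^{O(1)}$. By Chebyshev's inequality, the count exceeds $3\delta m$ with probability at most $(\log n)^{O(1)}/n$.

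Each round also discards at most $2\delta m$ positions outside $T'$, and there are $O(\log\log n)$ rounds. Except with probability $O(n^{-1/2})$, cleaning therefore removes a fraction of the pool at most
$$60\omega\sum_LL^{-1/(4\omega)}\le C_\omega L_0^{-1/(4\omega)}.\tag{7}$$

**Step 5: the basic version.** Choose $L_0$ so that (7) is at most $\min(1-\varepsilon,1/2)$. Apply (3) with $w=\max(\varepsilon,1/2)\,m$. By (6),
$$\overline M(0,\varepsilon)\le2(L_0+2).$$
For $\varepsilon\le1/2$, this bound does not depend on $\varepsilon$.

**Step 6: the semi-supervised version.** Proposition 1 applies in the selection round, because $J\le L_0=\delta^\omega K$. Every $x\in T'$ is selected with the same probability
$$\sigma=(1-\rho)\rho^{2kJ}.$$
If $x$ is selected, then $O_x=G_x$. By (4) and the choice of $J$, the implications (5) hold conditionally on selection.

Suppose that cleaning has left at least $m/2$ positions. All but $o(m)$ positions of $T'$ have $G_x\cap A=\emptyset$. Hence $\mathbf E|W|\ge\sigma m/3$, given the past and the guards. The dependence argument of Step 4 bounds the variance by $O(m)$. Together with (7), this gives $|W|\ge\sigma m/4$ except with probability $O(n^{-1/2})$.

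If $|A|\le K$ before the selection round, Proposition 1 and (5) give $\mathbf E|W\cap A|\le5\sigma\delta K$. Otherwise we use $\mathbf E|W\cap A|\le\sigma|A|$. With (6), we obtain
$$\mathbf E|W\cap A_0|\le\sigma\Big(5\delta K+\frac{2\lambda}{L_0}\Big)=\frac{7\sigma\lambda}{L_0}.$$
Applying (3) with $w=\sigma m/4$ yields
$$\overline M(\nu,\varepsilon)\le\frac{28}{L_0}\qquad\text{whenever }\ \nu\ge L_0^{2\omega}\ \text{ and }\ \varepsilon\le\sigma/4.\tag{8}$$

Now $\log(4/\sigma)$ is $O(\log L_0)$ if $q=0$, and $O(\log^2L_0)$ if $q>0$. So there is $\kappa>0$ such that both conditions in (8) hold whenever
$$L_0\le\Big(\psi(\varepsilon)+\frac1{1+\nu}\Big)^{-\kappa}.$$
If the right-hand side is large enough, take for $L_0$ the largest such power of two. Otherwise use Step 5. This proves (1).

#### 6.4.2 Classes that are not tame

For $q=0$, the one-inclusion classifier has expected error at most $V/(n+1)$ [HLW94]. Rejecting at random gives $\overline M\le V$.

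For the lower bounds, it suffices to treat $N=\infty$. Take a configuration of order $t$ in some $\mathcal H_g$, with $u$ points and $v$ lines, so that $t\le v\le u$. Counting ordered pairs of points gives
$$u(u-1)\ge\sum_\ell|\ell|(|\ell|-1)\ge\frac{(tu)^2}v-tu\ge(t^2-t)u .$$
Hence $u/t\to\infty$ as $t\to\infty$. We apply $(*)$ to the lines, conditioning on $X_\bullet$. Then $Z$ is a sum of $t$ terms $\Lambda_\ell$.

**Case $q=0$.** Take $n=\lfloor u/(20t)\rfloor$. Here $\Lambda_\ell$ is the indicator that no labeled example lies on $\ell$. Thus $\mathbf E_0\Lambda_\ell\ge1-n\mu(\ell)\ge1/2$. For distinct lines,
$$\operatorname{Cov}_0(\Lambda_\ell,\Lambda_{\ell'})=(1-\mu(\ell\cup\ell'))^n-(1-\mu(\ell))^n(1-\mu(\ell'))^n\le n\mu(\ell\cap\ell')\le\frac1t .$$
So $\operatorname{Var}_0Z\le2t$ and $\mathbf P_0(Z<t/4)\le32/t$. For $t\ge128/\varepsilon$, $(*)$ gives $M(n,\infty,\varepsilon)\ge t/(8u)$. Letting $t\to\infty$ yields $\overline M\ge1/160$.

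**Case $q>0$.** Put $\chi=(1-2q)^2/(q(1-q))$ and $y=nt/u$. For any lines $\ell,\ell'$, a direct computation gives
$$\mathbf E_0\Lambda_\ell=1,\qquad\mathbf E_0[\Lambda_\ell\Lambda_{\ell'}]=(1+\chi\mu(\ell\cap\ell'))^n .$$
Hence
$$\operatorname{Var}_0Z\le t(e^{10\chi y}-1)+t^2(e^{\chi y/t}-1)\le2te^{10\chi y}.$$
Chebyshev's inequality and $(*)$, with $z=t/2$, show that
$$32e^{10\chi y}\le\varepsilon t\quad\Longrightarrow\quad M(n,\infty,\varepsilon)\ge\frac t{4u}=\frac y{4n}.\tag{9}$$
Fix any $y_0>0$, take $n=\lfloor y_0u/t\rfloor$, and let $t\to\infty$. Then $\overline M\ge y_0/4$. Since $y_0$ is arbitrary, $\overline M=\infty$. ∎

### 6.5 Proof of Proposition 4

1\. Chan and Har-Peled [CH23, Lemma 3.12] prove that $u$ points and $v$ halfspaces in dimension at most three have $O(u+v)$ incidences, provided that no two halfspaces share two of the points. Given a configuration in $\mathcal H_g$, split its points according to the value of $g$. On each part, the lines are traces of halfspaces. Hence $tu=O(u+v)=O(u)$, and $t$ is bounded. Discs become halfspaces of $\mathbb R^3$ under the map $x\mapsto(x,\|x\|^2)$.

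2\. We use the digit-reversal construction of [Cha90] and the lifting of [PT13]. Send $x\in\{0,\dots,t-1\}^t$ to
$$(a,b)=\Big(\sum_ix_it^{t-i},\ \sum_ix_it^{i-1}\Big).$$
Fixing $x_1,\dots,x_{i-1}$ amounts to restricting $a$ to an interval. Fixing $x_{i+1},\dots,x_t$ amounts to restricting $b$ to an interval. So every axis-parallel line of the grid is the trace of a rectangle.

With $z=(a,-a,b,-b)$, such a rectangle has the form $\{z_j\le c_j\text{ for all }j\}$ for integers $c_j$. On our points this is equivalent to $\sum_j5^{z_j-c_j}\le4$, which is a halfspace in the four coordinates $5^{z_j}$. In both cases, take $g$ equal to zero on all the points.

3\. The upper bound follows from (2) and random rejection. For the lower bound, take the $u=4t^3$ points of $\{1,\dots,2t\}\times\{1,\dots,2t^2\}$, and all the lines of slopes $1,\dots,t$ through them. There are fewer than $4t^3$ lines, each with at most $2t$ points, so this is a configuration of order $t$.

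The line of slope $a$ and intercept $b$ is the trace of $\{(x_2-ax_1-b)^2\le1/2\}$. As in [CH23, Remark 3.11], this is a halfspace in the coordinates $(x_1,x_2,x_1^2,x_1x_2,x_2^2)$.

Given $n$, take $t=\lceil\sqrt{10\chi n/\log n}\,\rceil$. Then $y=n/(4t^2)\sim\log n/(40\chi)$ and $e^{10\chi y}\le n^{1/4}$. So (9) applies for all large $n$ and gives the claim. ∎
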